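# Unattained Radii of Robust Feasibility for Mixed-Integer Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radius of robust feasibility (RRF) of a mixed-integer linear problem (MIP) is the supremum of the scalings of its uncertainty sets that leave a robust feasible point. Liers, Schewe, and Thürauf proved that a MIP and its LP relaxation have the same RRF if the RRF of the relaxation is not attained. They assume that all constraints share one uncertainty set with zero in its interior. We determine exactly which families of compact convex sets containing zero can replace this assumption. In this characterization, safe variables are arbitrary, safe constraints must permit rounding within a bounded distance (rational ones do), and an infinite RRF counts as attained if one point is feasible for every scaling. We then allow unrelated uncertainty sets in different constraints. Under a rationality assumption, we prove a max-min formula for the RRF whose maximum is always attained. It characterizes equality of the two radii and identifies the at most $n$ finite values that occur as an unattained RRF in $n$ variables when the right-hand side varies. Finally, for a common strictly convex set with zero in its interior and at least one integer variable, we prove the converse of the original implication for almost all data.

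*Key words:* Robust optimization, Mixed-integer programming, Uncertainty sets, Robust feasibility

## 1. Introduction

A robust optimization problem is only useful if its uncertainty sets are small enough to leave a feasible point. The radius of robust feasibility (RRF) measures how far these sets can be scaled before this property is lost. For continuous linear problems, formulas for the RRF are given in Goberna et al. (2014) and Chuong and Jeyakumar (2017). We refer to Goberna et al. (2022) for a survey.

The RRF of a mixed-integer linear problem (MIP) was introduced in Liers et al. (2022), which is the work closest to ours. Let $\rho_{\rm MIP}$ and $\rho_{\rm LP}$ be the RRF of a MIP and of its LP relaxation. Their Theorem 2 contains the following two statements.

- **(T1)** If $\rho_{\rm LP}$ is not attained, then $\rho_{\rm MIP}=\rho_{\rm LP}$.
- **(T2)** If $\rho_{\rm MIP}$ is attained, then $\rho_{\rm LP}$ is attained.

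They assume that all constraints have the same compact convex uncertainty set and that zero lies in its interior. This excludes "safe" variables and constraints, i.e., those not affected by uncertainty. For their extended setting, in which every constraint has its own set containing zero, their Example 5 refutes both statements. To our knowledge, it was not known how far (T1) and (T2) extend, or what replaces them when they fail.

Our contributions are the following.

(i) In Section 3, we characterize the families of compact convex sets containing zero for which (T1), or equivalently (T2), holds for all problems built from the family. Safe variables are allowed, and so are safe constraints that satisfy a rounding condition. In particular, both statements hold if the safe constraints are rational and all other constraints share an arbitrary polytope containing zero.

(ii) In Section 4, we assign to every constraint a threshold that depends neither on the right-hand side nor on integrality. Under a rationality assumption, the thresholds give an attained max-min formula for $\rho_{\rm MIP}$, a necessary and sufficient condition for $\rho_{\rm MIP}=\rho_{\rm LP}$, and the exact list of finite unattained radii.

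(iii) In Section 5, we return to the original setting. If the uncertainty set is strictly convex and some variable is integer, then the converses of (T1) and (T2) hold for almost all data.

Several of our tools have predecessors. The idea of decreasing the scaling slightly to gain slack for rounding is taken from Liers et al. (2022). Dirichlet's theorem is a standard way to find integer points in unbounded convex sets, see Basu et al. (2010) and Kocuk and Morán Ramírez (2025). Lemma 4 is a variant for functions of a theorem of Klee (1960) on convex sets without asymptotes, see also Martínez-Legaz et al. (2019). Lemma 6 builds on the closedness of rational mixed-integer systems that underlies the attainment theorem of Meyer (1974); for recent attainment results with quadratic functions, see Del Pia and Sommerfeld (2026). Our thresholds resemble the finitely many expansion rates in Kemeny et al. (1956).

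## 2. The RRF and the Thresholds of the Constraints

Let $M:=\mathbb Z^k\times\mathbb R^{n-k}$ and let $J$ be finite and nonempty. We consider a feasible MIP

$$\min\{c^Tx:\ a_j^Tx\le b_j,\ j\in J,\ x\in M\}\tag{P}$$

with constraint matrix $A$. Its LP relaxation is obtained for $M=\mathbb R^n$.

Every constraint has a compact convex uncertainty set $\mathcal U_j\subset\mathbb R^{n+1}$ with $0\in\mathcal U_j$. It is *safe* if $\mathcal U_j=\{0\}$ and *uncertain* otherwise. We write $u=(u_I,u_b)\in\mathbb R^n\times\mathbb R$, denote the support function of a set $B$ by $\delta^\star(\cdot\mid B)$, and put

$$\sigma_j(x):=\delta^\star((x,-1)\mid\mathcal U_j),\qquad V_j:=\{u_I:u\in\mathcal U_j\},\qquad h_j(d):=\delta^\star(d\mid V_j).$$

These functions are nonnegative, convex, and Lipschitz continuous. Moreover,

$$\sigma_j(x+d)\le\sigma_j(x)+h_j(d).\tag{1}$$

A point $x$ satisfies constraint $j$ *at level* $\alpha\in[0,\infty)$ if

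$$a_j^Tx+\alpha\sigma_j(x)\le b_j .$$

It does so at level $\infty$ if this holds for all $\alpha$, i.e., if $a_j^Tx\le b_j$ and $\sigma_j(x)=0$. The RRF $\rho_{\rm MIP}\in[0,\infty]$ is the supremum of the levels at which some $x\in M$ satisfies all constraints. It is *attained* if it is such a level itself. The RRF $\rho_{\rm LP}$ is defined analogously. Clearly, $\rho_{\rm MIP}\le\rho_{\rm LP}$, and an RRF of zero is attained.

For $\alpha\in[0,\infty)$, let $G(\alpha)$ be the convex cone generated by the sets $a_j+\alpha V_j$, $j\in J$. We do not take its closure. This cone contains all $a_j$ and grows with $\alpha$. We define the *threshold* of constraint $j$ and the index set $K(\rho)$ by

$$\tau_j:=\inf\{\alpha\ge0:\ -a_j\in G(\alpha)\}\in[0,\infty],\qquad K(\rho):=\{j\in J:\tau_j<\rho\}.$$

The thresholds depend only on $A$ and the sets $V_j$. For $\rho\in(0,\infty]$, we say that $\alpha$ is *close to* $\rho$ if $0<\alpha<\rho$ and $\alpha>\tau_j$ for all $j\in K(\rho)$.

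**Observation 1.** *Let $\alpha$ be close to $\rho$. Then, the following statements hold:*

*(i) $K(\rho)=\{j:-a_j\in G(\alpha)\}$, and $V_j\subseteq G(\alpha)$ for $j\in K(\rho)$.*

*(ii) For $j\in K(\rho)$, both $a_j^Tx$ and $\sigma_j(x)$ are bounded on the set of points $x\in\mathbb R^n$ that are feasible at level $\alpha$.*

*Proof.* The first claim follows from the definitions and from $\alpha V_j=(a_j+\alpha V_j)-a_j$. A feasible point satisfies $(a_i+\alpha u_I)^Tx\le b_i+\alpha u_b$ for all $i\in J$ and $u\in\mathcal U_i$. Hence, for every $g\in G(\alpha)$, the function $g^Tx$ is bounded above on the feasible set. The choice $g=-a_j$ and the inequalities $0\le\alpha\sigma_j(x)\le b_j-a_j^Tx$ give (ii). □

We next show that the slack of all other constraints can be made arbitrarily large by an integer step.

**Lemma 1.** *Let $G\subseteq\mathbb R^n$ be a convex cone containing zero and $\Gamma\subseteq G$ be compact. Let $\Gamma_0\subseteq\Gamma$ be finite with $-a\notin G$ for all $a\in\Gamma_0$. For every $\varepsilon>0$, there is $z\in\mathbb Z^n$ with $g^Tz\le\varepsilon$ for all $g\in\Gamma$ and $a^Tz\le-1/\varepsilon$ for all $a\in\Gamma_0$.*

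*Proof.* We may replace $\Gamma$ by $\operatorname{conv}(\Gamma\cup\{0\})$. Fix $a\in\Gamma_0$ and $\delta>0$. Choose an integer $\nu\ge1$ with $\|g\|_1\le\nu\delta$ on $\Gamma$ and set $N:=\nu^n$. Since $-(\delta^2/N)a\notin\Gamma$, strict separation yields $d$ with

$$0\le\max_{g\in\Gamma}g^Td<-(\delta^2/N)\,a^Td .$$

We scale $d$ such that $a^Td=-1/\delta$. Then, $g^Td<\delta/N$ holds on $\Gamma$.

By Dirichlet's theorem, there are $s\in\{1,\dots,N\}$ and $z_a\in\mathbb Z^n$ with $\|sd-z_a\|_\infty\le1/\nu$. Thus, $g^Tz_a\le2\delta$ on $\Gamma$ and $a^Tz_a\le\delta-1/\delta$. For small $\delta$, the sum of the vectors $z_a$, $a\in\Gamma_0$, has the required properties. □

**Lemma 2.** *Let $0\le\beta<\alpha<\infty$ and $\varepsilon>0$. There is $z\in\mathbb Z^n$ with*

$$a_j^Tz+\alpha h_j(z)\le\varepsilon\ \text{ for all } j\in J,\qquad a_j^Tz+\beta h_j(z)\le-1/\varepsilon\ \text{ whenever } -a_j\notin G(\alpha).$$

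*Proof.* Apply Lemma 1 to $G(\alpha)$, $\Gamma=\bigcup_j(a_j+\alpha V_j)$, and $\Gamma_0=\{a_j:-a_j\notin G(\alpha)\}$ with a sufficiently small parameter. The claim then follows from

$$a_j^Tz+\beta h_j(z)=\tfrac\beta\alpha\big(a_j^Tz+\alpha h_j(z)\big)+\big(1-\tfrac\beta\alpha\big)a_j^Tz.\qquad\square$$

## 3. Characterization of the Admissible Uncertainty Sets

Let $\mathfrak U$ be a nonempty family of compact convex sets in $\mathbb R^{p+1}$ that contain zero. For $\mathcal U\in\mathfrak U$, we define $\sigma_{\mathcal U}:\mathbb R^p\to\mathbb R$ and $V_{\mathcal U}$ as above. We assume $\sigma_{\mathcal U}\not\equiv0$, since otherwise $\mathcal U$ has no effect.

A feasible problem (P) with $n\ge p$ variables, any of which may be integer, is *of type* $\mathfrak U$ if the following holds.

(a) The set of every uncertain constraint is a positive multiple of a member of $\mathfrak U$. It acts on the right-hand side and on $p$ designated variables, and the other variables are safe.

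(b) The polyhedron $S$ given by the safe constraints satisfies $\sup_{x\in S}\operatorname{dist}(x,S\cap M)<\infty$.

As in Liers et al. (2022), the nominal data may be real. Condition (b) is trivial without safe constraints. It also holds if their coefficient vectors are rational. In this case, $S$ is the sum of a polytope and a cone with integer generators $r_i$. For fixed $x^0\in S\cap M$, every point of $S$ is then within a bounded distance of a point $x^0+\sum_i\lfloor\lambda_i\rfloor r_i\in S\cap M$ with $\lambda\ge0$. Some condition of this kind is needed, as the next example shows.

**Example 1.** Consider $x\in\mathbb Z^2$, the safe equation $x_2=\sqrt2x_1$, and the constraint $-x_1\le0$ with uncertainty set $[-1,1]^3$. Its counterpart is $\alpha(|x_1|+|x_2|+1)\le x_1$. The only feasible integer point is zero, so $\rho_{\rm MIP}=0$. However, $\rho_{\rm LP}=1/(1+\sqrt2)$ is not attained.

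Our first main result is the following.

**Theorem 1.** *The following statements are equivalent:*

*(i) Statement (T1) holds for every problem of type $\mathfrak U$.*

*(ii) Statement (T2) holds for every problem of type $\mathfrak U$.*

*(iii) The family $\mathfrak U$ satisfies:*

- *(C1) all sets $V_{\mathcal U}$ generate the same convex cone;*
- *(C2) all functions $\sigma_{\mathcal U}$ have the same, possibly empty, set of zeros;*
- *(C3) every $\sigma_{\mathcal U}$ attains its infimum on every affine subspace of $\mathbb R^p$.*

*Moreover, (C1) and (C3) alone imply (T1) and (T2) for all problems of type $\mathfrak U$ with $\rho_{\rm LP}<\infty$.*

Suppose that every member of $\mathfrak U$ contains a point $(0,-\varepsilon)$ with $\varepsilon>0$, i.e., the right-hand side may decrease on its own. Then, (C2) holds automatically, and the counterexamples in the proof have finite radii. For such families, our convention on infinite radii plays no role.

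Condition (C3) can fail. The unit disc centered at $(-1,0)$ has $\sigma_{\mathcal U}(x)=\sqrt{1+x^2}-x$. However, (C3) holds for the usual uncertainty sets. We call $\mathcal U$ *locally polyhedral at zero* if $\mathcal U=Q\cap B$, where $Q$ is a polyhedral cone and $B$ is compact and convex with $0\in\operatorname{int}B$. This includes all polytopes containing zero. It also includes all compact convex sets with zero in their relative interior, for which $Q=\operatorname{span}\mathcal U$.

**Lemma 3.** *Let $\mathcal U=Q\cap B$ be locally polyhedral at zero and let $Q^\circ$ be the polar cone of $Q$. Then, $\sigma_{\mathcal U}$ satisfies (C3), and*

$$\sigma_{\mathcal U}(x)=\min\{\delta^\star(q\mid B):\ (x,-1)-q\in Q^\circ\}.\tag{2}$$

*Proof.* The relative interiors of $Q$ and $B$ intersect. Hence, the support function of $Q\cap B$ is the infimal convolution of the two support functions, and the infimum is attained (Rockafellar 1970, Theorem 16.4). This is (2). The infimum of $\sigma_{\mathcal U}$ on an affine subspace $E$ thus equals that of the coercive continuous function $\delta^\star(\cdot\mid B)$ on the polyhedron $(E\times\{-1\})-Q^\circ$. Hence, it is attained. □

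**Corollary 1.** *(i) If $\mathfrak U$ consists of one set that is locally polyhedral at zero, then (T1) and (T2) hold for all problems of type $\mathfrak U$.*

*(ii) Let zero lie in the relative interior of every member of $\mathfrak U$. Then, (T1) and (T2) hold for all problems of type $\mathfrak U$ if and only if all members span the same linear subspace.*

*Proof.* Theorem 1 and Lemma 3 give (i). For (ii), let $L=\operatorname{span}\mathcal U$. The cone in (C1) is the projection $D$ of $L$ onto $\mathbb R^p$, and the zero set in (C2) is $Z=\{x:(x,-1)\perp L\}$. Thus, $L$ determines $D$ and $Z$. Conversely, $L=D\times\mathbb R$ if $Z=\emptyset$, and $L=\{(v,v^Tx^0):v\in D\}$ for any $x^0\in Z$ otherwise. □

Each part contains Theorem 2(i)–(ii) of Liers et al. (2022). The sets in their Example 5 violate (C1). We need one more lemma before we prove Theorem 1.

**Lemma 4.** *Let $f_1,\dots,f_r:\mathbb R^n\to\mathbb R$ be convex and Lipschitz continuous. Assume that each $f_j$ attains its infimum on every affine subspace on which it is bounded below. If $\limsup_lf_j(x^l)\le t_j\in\mathbb R$ holds for all $j$, then some $x$ satisfies $f_j(x)\le t_j$ for all $j$.*

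*Proof.* We show by induction on $\dim E$ that $x$ can be found in any affine subspace $E$ containing the sequence. Dimension zero is trivial. We identify $E$ with $\mathbb R^e$, $e\ge1$. The convex sets $S_j:=\{x\in E:f_j(x)\le t_j\}$ are nonempty by assumption.

Suppose that they have no common point. Separating $S_1\times\dots\times S_r$ from the diagonal of $E^r$ yields vectors $w_j$, not all zero, with

$$\sum_jw_j=0,\qquad\sum_j\gamma_j\le0,\qquad\text{where }\gamma_j:=\sup_{s\in S_j}w_j^Ts\in\mathbb R.$$

We claim that $\limsup_lw_j^Tx^l\le\gamma_j$. Otherwise, $w_j^Tx^l>\gamma_j+\delta$ holds for some $\delta>0$ and infinitely many $l$. Fix $s\in S_j$. For these $l$, the segment $[s,x^l]$ meets $H:=\{x\in E:w_j^Tx=\gamma_j+\delta\}$ in a point at which $f_j\le\max\{t_j,f_j(x^l)\}$. Hence, $\inf_Hf_j\le t_j$. By assumption, $H$ then meets $S_j$, which contradicts the definition of $\gamma_j$.

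The claim and $\sum_jw_j^Tx^l=0\ge\sum_j\gamma_j$ imply $w_j^Tx^l\to\gamma_j$ for all $j$. Choose $j$ with $w_j\ne0$ and project the sequence onto $\{x\in E:w_j^Tx=\gamma_j\}$. The displacements tend to zero, so the hypothesis is preserved by Lipschitz continuity. The induction hypothesis yields a common point of the sets $S_j$, a contradiction. □

*Proof of Theorem 1.* For every single problem, (T1) implies (T2), since a point attaining $\rho_{\rm MIP}=\rho_{\rm LP}$ is also feasible for the relaxation. Thus, (i) implies (ii).

We now show that (iii) implies (i). Let $\rho:=\rho_{\rm LP}$ be unattained, so that $\rho>0$, and put $K:=K(\rho)$. By (C3), Lemma 4 applies to all functions $\sigma_j$. It also applies to linear functions.

*Case 1: All constraints in $K$ are safe.* Let $0\le\beta<\rho$ and choose $\alpha>\beta$ close to $\rho$. Let $z^l$ be given by Lemma 2 with $\varepsilon=1/l$, and let $x^0$ be feasible for (P).

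The point $x^0+z^l$ violates the safe constraints by at most $1/l$. By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation. Together with (b), this gives points $x^l\in S\cap M$ within a bounded distance of $x^0+z^l$.

An uncertain constraint $j$ is not in $K$. Hence, Observation 1, Lemma 2, Inequality (1), and Lipschitz continuity yield $a_j^Tx^l+\beta\sigma_j(x^l)\to-\infty$. Thus, $x^l$ is feasible at level $\beta$ for large $l$. Since $\beta<\rho$ was arbitrary, $\rho_{\rm MIP}=\rho$.

*Case 2: The set $K$ contains an uncertain constraint $i$.* We derive a contradiction by showing that $\rho$ is attained. Let $\alpha$ be close to $\rho$, and let $x^l\in\mathbb R^n$ be feasible at levels $\alpha_l\ge\alpha$ with $\alpha_l\to\rho$.

If $\rho=\infty$, then Observation 1(ii) gives $\sigma_i(x^l)\le(b_i-a_i^Tx^l)/\alpha_l\to0$. Lemma 4 yields $x$ with $Ax\le b$ and $\sigma_i(x)=0$. By (C2), all $\sigma_j$ vanish at $x$, so $\rho$ is attained. This is the only use of (C2) in this direction.

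Now let $\rho<\infty$. By Observation 1(ii), we may assume that $\sigma_j(x^l)\to\eta_j$ for $j\in K$. Then, $\limsup_la_j^Tx^l\le b_j-\rho\eta_j$. Lemma 4 yields a point $\bar x$ that satisfies the constraints in $K$ at level $\rho$.

Since $V_i\subseteq G(\alpha)$, Condition (C1) gives $V_j\subseteq G(\alpha)$ for all $j\in J$. We apply Lemma 1 to $\Gamma=\bigcup_j(V_j\cup\{a_j\})$ and $\Gamma_0=\{a_j:j\notin K\}$. This gives vectors $z^l$ with $h_j(z^l)\le1/l$ and $a_j^Tz^l\le1/l$ for all $j$, and with $a_j^Tz^l\le-l$ for $j\notin K$. Consequently, for all $j\in J$,

$$\limsup_l\sigma_j(\bar x+z^l)\le\sigma_j(\bar x),\qquad\limsup_la_j^T(\bar x+z^l)\le b_j-\rho\sigma_j(\bar x).$$

A second application of Lemma 4 yields a point that satisfies all constraints at level $\rho$. This proves (i) and the last assertion of the theorem.

It remains to show that (ii) implies (iii). For each violated condition, we give a problem of type $\mathfrak U$ for which $\rho_{\rm MIP}=0$ and $\rho_{\rm LP}$ is not attained. The variables $x\in\mathbb R^p$ are continuous, and the variables $y$ are safe and integer. Condition (b) is immediate in each case. Quantities with and without a prime refer to members $\mathcal U'$ and $\mathcal U$ of $\mathfrak U$.

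*Violation of (C3).* Let $\sigma$ have an unattained infimum $m\ge0$ on an affine subspace $E$. Consider

$$x\in E,\qquad0\le y\le\tfrac12,\qquad\alpha\sigma(x)\le y.$$

Integrality forces $y=0$, and $\sigma>m$ holds on $E$. Hence, $\rho_{\rm MIP}=0$, whereas $\rho_{\rm LP}=1/(2m)\in(0,\infty]$ is not attained.

*Violation of (C2).* Let $\sigma(x^0)=0<\sigma'(x^0)$. Consider

$$x=x^0,\qquad\pm(y_2-\sqrt2y_1)+\alpha\sigma(x)\le0,\qquad\alpha\sigma'(x)\le y_1.$$

Integrality forces $y=0$, so $\rho_{\rm MIP}=0$. The radius $\rho_{\rm LP}=\infty$ is not attained.

*Violation of (C1) while (C2) holds.* Let $v^0\in V'\setminus D$, where $D:=\operatorname{cone}V$. We use the standard lexicographic separation argument. There is $w_1\ne0$ with $w_1^Tg\le0\le w_1^Tv^0$ for all $g\in D$. If $w_1^Tv^0=0$, we repeat this within $w_1^\perp$, and so on. Since $v^0\ne0$, the process ends with a matrix $W$, whose rows are the $w_i^T$, such that

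$$Wg\le_{\rm lex}0<_{\rm lex}Wv^0\qquad\text{for all }g\in D.$$

Let $v^*$ maximize $Wv$ lexicographically over the compact set $V'$, and choose $u_b$ with $(v^*,u_b)\in\mathcal U'$. Then, $Wv^*>_{\rm lex}0$ and $\sigma'(x)\ge v^{*T}x-u_b$. Consider

$$0\le y\le\tfrac12,\qquad\alpha\sigma(x)\le2(\sigma(0)+1)y,\qquad-v^{*T}x+\alpha\sigma'(x)\le-u_b-1.$$

The nominal MIP is feasible because $v^*\ne0$. Each of its feasible points has $y=0$ and $\sigma'(x)\ge1$, and hence $\sigma(x)>0$ by (C2). Thus, $\rho_{\rm MIP}=0$. At level $1$, the last constraint has no solution.

Now let $0\le\beta<\alpha<1$. We claim that $v^*\notin D+\operatorname{cone}(-v^*+\alpha V')$. Otherwise, $(1+\lambda)v^*=g+\lambda\alpha v$ holds with $g\in D$, $\lambda\ge0$, and $v\in V'$. This implies $(1+\lambda)Wv^*\le_{\rm lex}\lambda\alpha Wv^*$, which is impossible.

We apply Lemma 2 in $\mathbb R^p$ to the coefficient vectors $0$ and $-v^*$ with the sets $\mathcal U$ and $\mathcal U'$. It yields $z$ with $\alpha h(z)\le\varepsilon$ and $-v^{*T}z+\beta h'(z)\le-1/\varepsilon$. By (1), the point $(x,y)=(z,\frac12)$ is feasible at level $\beta$ for small $\varepsilon$. Hence, $\rho_{\rm LP}=1$ is not attained. □

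## 4. A Max-Min Formula for Constraint-Wise Uncertainty

We now turn to uncertainty sets that need not be related to each other. We call constraint $j$ *rational* if the following holds.

- The set $\mathcal U_j=Q_j\cap B_j$ is locally polyhedral at zero, and $Q_j$ is generated by finitely many integer vectors.
- There is $\ell^j\in Q_j\cap(-Q_j)$ with $a_j-\ell^j_I\in\mathbb Q^n$.

For $a_j\in\mathbb Q^n$, this covers safe constraints, rational polytopes, and centered ellipsoids that span a rational subspace. If $0\in\operatorname{int}\mathcal U_j$, it covers every $a_j\in\mathbb R^n$. The right-hand side is unrestricted.

Let $r_j(x)$ be the largest level at which $x$ satisfies constraint $j$, and put $r_j(x):=0$ if $a_j^Tx>b_j$. By definition, $\rho_{\rm MIP}=\sup_{x\in M}\min_jr_j(x)$. We replace the objective by

$$\varphi(x):=\min_{j\in J}\max\{\tau_j,r_j(x)\}.$$

Note that $\varphi(x)\ge\beta$ holds if and only if $x$ satisfies the constraints in $K(\beta)$ at level $\beta$.

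**Theorem 2.** *Let $K:=K(\rho_{\rm LP})$ and let $\rho_{\rm MIP}^K$ be the mixed-integer RRF of the constraints in $K$, with $\rho^\emptyset_{\rm MIP}:=\infty$.*

*(i) If every constraint is rational or satisfies $\sigma_j>0$ on $\mathbb R^n$, then*

$$\rho_{\rm MIP}=\sup_{x\in M}\varphi(x)=\min\{\rho_{\rm LP},\rho^K_{\rm MIP}\}.$$

*(ii) If every constraint is rational, then the supremum in (i) is attained. In particular, $\rho_{\rm MIP}=\rho_{\rm LP}$ holds if and only if some $x\in M$ satisfies the constraints in $K$ at level $\rho_{\rm LP}$.*

*(iii) Let every constraint be rational. Fix $A$ and the sets $\mathcal U_j$, and let $b$ range over all vectors for which (P) is feasible. The finite values that occur as an unattained $\rho_{\rm MIP}$ are exactly the thresholds in $(0,\infty)$. There are at most $\operatorname{rank}A$ such values.*

The choice $k=0$ gives the same statements for the LP relaxation. In particular, the list in (iii) does not depend on which variables are integer. Statement (i) allows arbitrary compact convex sets and real data in every constraint whose right-hand side may decrease on its own.

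**Example 2.** The robust constraints in Example 5 of Liers et al. (2022) are

$$x_1+0.5\alpha\le1,\qquad-x_1+0.5\alpha\le0.1,\qquad-x_2+\alpha|x_2|\le-2,$$

with $x_1\in\mathbb Z$. The thresholds are $0,0,1$, and $\rho_{\rm LP}=1$. Thus, $K=\{1,2\}$, and (i) gives $\rho_{\rm MIP}=\min\{1,0.2\}=0.2$.

**Example 3.** The constraints $-jx_j+\alpha|x_j|\le b_j$, $j=1,\dots,n$, have thresholds $\tau_j=j$. Hence, the bound in (iii) is sharp. Rationality cannot be dropped from (ii) or (iii). For $x\in\mathbb Z^2$ and $\pm(x_2-\sqrt2x_1-\frac12)+\alpha\le1$, both thresholds are zero, but $\rho_{\rm MIP}=1$ is not attained.

The proof of Theorem 2 rests on two lemmas.

**Lemma 5.** *Let $\beta\in[0,\infty)$ and let $x\in M$ satisfy all constraints with $\tau_j\le\beta$ at level $\beta$. Assume that each of them is rational or satisfied strictly. Then, $x+z$ is feasible at level $\beta$ for some $z\in\mathbb Z^n$.*

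*Proof.* Choose a finite $\alpha>\beta$ below all thresholds that exceed $\beta$, and take $z$ from Lemma 2. By (1), the step $z$ increases the left side of constraint $j$ at level $\beta$ by at most

$$\Delta_j:=a_j^Tz+\beta h_j(z)\le\varepsilon-(\alpha-\beta)h_j(z).$$

If $\tau_j>\beta$, then $\Delta_j\le-1/\varepsilon$. For small $\varepsilon$, the point $x+z$ therefore satisfies these constraints and those that were strict. It suffices to show that $\Delta_j\le0$ for rational $j$ and small $\varepsilon$.

There is $\gamma>0$ such that $\gamma g\in\mathcal U_j$ for each of the integer generators $g$ of $Q_j$. If $h_j(z)>0$, then some generator has $g_I^Tz\ge1$. Hence, $h_j(z)\ge\gamma$ and $\Delta_j\le\varepsilon-(\alpha-\beta)\gamma<0$.

If $h_j(z)=0$, then $(\ell^j_I)^Tz=0$, because small multiples of $\pm\ell^j_I$ lie in $V_j$. Thus, $\Delta_j=(a_j-\ell^j_I)^Tz$ is a rational number with a fixed denominator. For small $\varepsilon$, the bound $\Delta_j\le\varepsilon$ implies $\Delta_j\le0$. □

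**Lemma 6.** *Let $J'\subseteq J$ consist of rational constraints. Let $x^l\in M$ satisfy $a_j^Tx^l\to\xi_j\in\mathbb R$ and $\sigma_j(x^l)\to\eta_j\in\mathbb R$ for $j\in J'$. Then, some $x\in M$ satisfies $a_j^Tx\le\xi_j$ and $\sigma_j(x)\le\eta_j$ for all $j\in J'$.*

*Proof.* Let $q_j^l$ be a minimizer in (2) for $\sigma_j(x^l)$. These vectors are bounded because $0\in\operatorname{int}B_j$. Hence, we may assume that $q^l_j\to q_j$ with $\delta^\star(q_j\mid B_j)=\eta_j$. For every integer generator $g$ of $Q_j$, we have

$$g_I^Tx^l\le g_b+g^Tq_j^l,\qquad(a_j-\ell^j_I)^Tx^l=a_j^Tx^l-\ell^j_b-(\ell^j)^Tq^l_j .$$

The equation holds since $\ell^j$ is orthogonal to $Q_j^\circ$. We relax it to "$\le$" and collect all these inequalities in a system $Hx^l\le w^l$. Here, $H$ is rational and $w^l$ converges to some $w$.

Fourier–Motzkin elimination of the continuous variables yields an integer matrix $H'$ and a matrix $R$ with the following property. For every $w'$, the system $Hx\le w'$ has a solution in $M$ if and only if $H'y\le Rw'$ has a solution $y\in\mathbb Z^k$. For large $l$, a solution $y$ for $w^l$ satisfies

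$$H'y\le\lfloor Rw^l\rfloor\le\lfloor Rw\rfloor\le Rw.$$

Consequently, $Hx\le w$ holds for some $x\in M$. This point satisfies $(x,-1)-q_j\in Q_j^\circ$, so (2) gives $\sigma_j(x)\le\eta_j$. It also gives $(\ell^j_I)^Tx=\ell^j_b+(\ell^j)^Tq_j$, and hence $a_j^Tx\le\xi_j$. □

*Proof of Theorem 2.* We start with (i). Clearly, $\rho_{\rm MIP}\le\sup_M\varphi$. Conversely, let $x\in M$ and $0\le\beta<\varphi(x)$. Every constraint with $\tau_j\le\beta$ has $r_j(x)>\beta$. It is thus satisfied at level $\beta$, and strictly so if $\sigma_j(x)>0$. Lemma 5 gives $\rho_{\rm MIP}\ge\beta$, which proves the first equation.

If $x\in M$ satisfies the constraints in $K$ at level $\beta$, then $\varphi(x)\ge\min\{\rho_{\rm LP},\beta\}$. Hence, $\rho_{\rm MIP}\ge\min\{\rho_{\rm LP},\rho^K_{\rm MIP}\}$. The reverse inequality is trivial.

We now prove (ii) and write $\rho:=\rho_{\rm MIP}$. If $\rho=0$, every $x\in M$ is a maximizer. Otherwise, take $x^l\in M$ feasible at levels $\alpha_l\to\rho$. By Observation 1(ii), we may assume that $a_j^Tx^l\to\xi_j$ and $\sigma_j(x^l)\to\eta_j$ for $j\in K(\rho)$.

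If $\rho<\infty$, then $\xi_j+\rho\eta_j\le b_j$. If $\rho=\infty$, then $\eta_j=0$ and $\xi_j\le b_j$. In both cases, Lemma 6 yields $x\in M$ that satisfies the constraints in $K(\rho)$ at level $\rho$, i.e., $\varphi(x)\ge\rho$. Thus, the supremum is attained. In particular, $\rho_{\rm MIP}\ge\rho_{\rm LP}$ holds if and only if $\varphi(x)\ge\rho_{\rm LP}$ for some $x\in M$.

It remains to prove (iii). Let $\rho=\rho_{\rm MIP}\in(0,\infty)$ not be a threshold. A maximizer of $\varphi$ then satisfies all constraints with $\tau_j\le\rho$ at level $\rho$. By Lemma 5, $\rho$ is attained.

Conversely, let $t=\tau_j\in(0,\infty)$. Let $C$ be the convex cone generated by $\pm a_i$ and $V_i$ for $i\in K(t)$. It is polyhedral, because $\operatorname{cone}V_i$ is a projection of $Q_i$. By Observation 1(i), $C\subseteq G(t)$.

Choose $t_l>t$ with $t_l\to t$. We have $-a_j\in G(t_l)$ and $j\notin K(t)$. Adding $a_j$ to a representation of $-a_j$ and normalizing gives

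$$-\sum_{i\notin K(t)}\mu_i^l(a_i+t_lv_i^l)\in C,\qquad\mu^l\ge0,\quad\sum_i\mu^l_i=1,\quad v_i^l\in V_i .$$

Passing to a convergent subsequence, we obtain a convex combination $g=\sum_{i\notin K(t)}\mu_i(a_i+tv_i)$ with $v_i\in V_i$ and $-g\in C\subseteq G(t)$.

For $N\ge0$, set $b_i:=t\sigma_i(0)$ for $i\in K(t)$ and $b_i:=-N$ otherwise. Then, $\varphi(0)\ge t$. Lemma 5 with $\beta=0$ shows that (P) is feasible, and (i) gives $\rho_{\rm MIP}\ge t$.

The set of points that are feasible at level $t$ shrinks as $N$ grows. Since $-g\in G(t)$, these points satisfy $-g^Tx\le\kappa$ with a constant $\kappa$ independent of $N$. The constraints outside $K(t)$ give $g^Tx\le\kappa'-N$ with another such constant $\kappa'$. For $N>\kappa+\kappa'$, no point of $\mathbb R^n$ is feasible at level $t$. Hence, $\rho_{\rm MIP}=\rho_{\rm LP}=t$ is not attained.

Finally, let $0=t_0<t_1<\dots<t_r$, where $t_s=\tau_{j_s}$ for $s\ge1$. For $\alpha\in(t_{s-1},t_s)$, the subspace $G(\alpha)\cap(-G(\alpha))$ contains $a_{j_1},\dots,a_{j_{s-1}}$ but not $a_{j_s}$. Thus, these $r$ rows are linearly independent, and $r\le\operatorname{rank}A$. □

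## 5. Converse Statements for Almost All Data

In this section, all constraints have the same set $\mathcal U$, and $0\in\operatorname{int}\mathcal U$. We write $\sigma$, $V$, and $h$ without index. All constraints are rational in the sense of Section 4, and both radii are finite (Liers et al. 2022, Theorem 1).

We call a compact convex set *strictly convex* if every nonzero linear function has a unique maximizer on it. Examples are full-dimensional ellipsoids and $\ell_p$-balls with $1<p<\infty$.

**Theorem 3.** *Let $\mathcal U$ be strictly convex with $0\in\operatorname{int}\mathcal U$, and let $k\ge1$. For Lebesgue-almost all $(A,b)$ for which (P) is feasible, one of the following holds:*

*(i) $\rho_{\rm MIP}=\rho_{\rm LP}$ and neither radius is attained.*

*(ii) $\rho_{\rm MIP}<\rho_{\rm LP}$ and both radii are attained.*

Thus, for almost all data, (T1) and (T2) are equivalences. Strict convexity cannot be omitted. For $\mathcal U=[-1,1]^{n+1}$ and all data with $b_j>\|a_j\|_\infty$, both radii equal $\min_jb_j$ and are attained at $x=0$.

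For a compact convex set $B\subset\mathbb R^N$ with $0\in\operatorname{int}B$ and points $p_j\in\mathbb R^N$, $j\in J$, we put

$$\mu(p,B):=\min\{\alpha\ge0:\ 0\in\operatorname{conv}\{p_j:j\in J\}+\alpha B\}.$$

By separation, the following holds for $\alpha\ge0$:

$$\alpha<\mu(p,B)\iff\text{some }y\text{ satisfies }p_j^Ty+\alpha\delta^\star(y\mid B)<0\text{ for all }j.\tag{3}$$

If $\mu(p,B)>0$, we call $y\ne0$ *critical* if $p_j^Ty+\mu(p,B)\,\delta^\star(y\mid B)\le0$ for all $j$. Critical vectors exist by (3) and compactness of the unit sphere.

**Observation 2.** *All thresholds equal $\tau:=\mu(a,V)$. Consequently, $\rho_{\rm MIP}\ge\tau$, and $\rho_{\rm MIP}$ is attained if $\rho_{\rm MIP}>\tau$ or $\tau=0$.*

*Proof.* If $-a_j\in G(\alpha)$, then adding $a_j$ and normalizing shows that $0\in\operatorname{conv}\{a_i\}+\alpha V$. If $\alpha>\tau$, then zero is interior to this set, so $G(\alpha)=\mathbb R^n$. The rest follows from Theorem 2. □

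**Lemma 7.** *Let $B$ be strictly convex and $w\in\mathbb R^N\setminus\{0\}$. The set of tuples $p$ with $\mu(p,B)>0$ that have a critical vector orthogonal to $w$ has measure zero.*

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. The set in question is Borel, since $\mu$ is continuous in $p$. Write $p_j=\bar p_j+t_jw$ with $\bar p_j\in w^\perp$. For almost all $\bar p$, any of the points $\bar p_j$ that lie on a common affine hyperplane of $w^\perp$ are affinely independent. Fix such a $\bar p$, and let $T$ be the set of vectors $t$ for which $p$ is exceptional.

Let $t,t'\in T$ have the values $\mu,\mu'$, and let $y\perp w$ be critical for $t$. The numbers $p_j^Ty$ do not depend on $t$, so (3) gives $\mu'\ge\mu$. By symmetry, $\mu'=\mu$. Thus, the same $\mu$ and $y$ serve for all of $T$.

For $t\in T$, there are convex weights $\lambda_j$ and $v\in B$ with

$$\sum_j\lambda_jp_j+\mu v=0.\tag{4}$$

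Multiplying (4) by $y$ shows that $v$ is the unique maximizer of $y$ on $B$. It also shows that $\lambda_j>0$ is only possible if $\bar p_j^Ty=-\mu\delta^\star(y\mid B)$. These points $\bar p_j$ are affinely independent. Hence, the projection of (4) onto $w^\perp$ determines $\lambda$ independently of $t$.

The component of (4) along $w$ then confines $T$ to a hyperplane. Fubini's theorem completes the proof. □

*Proof of Theorem 3.* Put $p_j:=(a_j,b_j)$. We discard the data in the following three null sets.

(N1) $\rho_{\rm LP}=\tau$ and this value is attained. The threshold $\tau$ does not depend on $b$, and increasing all entries of such a $b$ gives $\rho_{\rm LP}>\tau$. Hence, for fixed $A$, this Borel set meets every line in direction $(1,\dots,1)$ at most once.

(N2) $\mu(p,\mathcal U)>0$ and a critical vector for $(p,\mathcal U)$ is orthogonal to a nonzero integer vector. This is a null set by Lemma 7.

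(N3) $\tau>0$ and a critical vector for $(a,V)$ is orthogonal to a nonzero integer vector. Lemma 7 applies again, since $V$ is strictly convex.

If $\rho:=\rho_{\rm LP}$ is not attained, then (i) follows from (T1) and (T2). Now let $\rho$ be attained. By (N1), we have $\rho>\tau$.

Suppose that $\rho_{\rm MIP}=\rho$. By Observation 2, this value is attained by some $x\in M$. The vector $y=(x,-1)$ satisfies $p_j^Ty+\rho\delta^\star(y\mid\mathcal U)\le0$ for all $j$, so $\mu(p,\mathcal U)\ge\rho$ by (3).

If $\mu(p,\mathcal U)>\rho$, then (3) gives a strict solution $y'$ at level $\rho$. For small $\varepsilon>0$, the vector $y+\varepsilon y'$ is a strict solution with negative last entry. Rescaling this entry to $-1$ gives $\rho_{\rm LP}>\rho$, which is impossible. Hence, $\mu(p,\mathcal U)=\rho>0$ and $y$ is critical. However, $y$ is orthogonal to $(1,0,\dots,0,x_1)\in\mathbb Z^{n+1}$, contrary to (N2). Thus, $\rho_{\rm MIP}<\rho_{\rm LP}$.

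It remains to show that $\rho_{\rm MIP}$ is attained. By Observation 2, we may assume $\tau>0$. Let $d$ be critical for $(a,V)$, i.e., $a_j^Td+\tau h(d)\le0$ for all $j$. By (N3), its entries are linearly independent over $\mathbb Q$. Kronecker's theorem then states that $\{t(d_1,\dots,d_k):t\ge0\}$ is dense modulo $\mathbb Z^k$.

Since $\rho>\tau$ and $\sigma>0$, there is an open ball of points that satisfy all constraints strictly at level $\tau$. By (1), the same holds for its translates by $td$, $t\ge0$. One of these translates meets $M$. Hence, $\rho_{\rm MIP}>\tau$, and Observation 2 shows that $\rho_{\rm MIP}$ is attained. □

## 6. Conclusion

We characterized the families of uncertainty sets for which an unattained RRF of the LP relaxation always equals the RRF of the MIP, given that the safe constraints permit rounding within a bounded distance. For rational constraints with unrelated uncertainty sets, the thresholds identify the subsystem on which integrality matters and all finite unattained radii. For a common strictly convex set with zero in its interior, nonattainment is almost always the only reason for the two radii to agree.

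We did not study the numerical use of these results. For polytopes, the test $-a_j\in G(\alpha)$ is a linear feasibility problem, so the thresholds may serve as a presolve step for the search methods of Liers et al. (2022). It also remains open whether Theorem 3 extends to problems with safe variables and constraints.
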